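# Minimax rates for testing zero or small variable importance based on classification accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy-based importance of a group of features is the increase in Bayes error caused by discarding them. The sample-split test of Williamson, Gilbert, Simon and Carone detects that this importance exceeds a threshold $\beta$ once the excess is of order $n^{-1/2}$, and those authors asked for more powerful tests. We determine how much can be gained at every small $\beta\ge0$. We assume that the $p\geq2$ features have a density bounded above and below on the unit cube, and that the difference of the two class subdensities is Hölder smooth of known order $\gamma$. Under the margin condition of those authors, the smallest detectable excess is
$$\min\{\beta^{1/4}n^{-1/2},\ \beta^{1/2}n^{-\gamma/(2\gamma+p)}\}+n^{-2\gamma/(2\gamma+p)},$$
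up to constants if $\gamma\ge p$ and up to logarithms otherwise. If the full and reduced decision boundaries are also regular level sets, and $4\gamma^2>(\gamma+1)(p+1)$, it is
$$\min\{\beta^{1/4}n^{-1/2},\ \beta^{1/2}n^{-\gamma/(2\gamma+1)}\}+n^{-4\gamma/(4\gamma+p+1)},$$
up to constants. In this second model, there is a range of shrinking importance values over which the efficient plug-in estimator is suboptimal by a power of $n$, even when given both Bayes classifiers. The results also apply to treatment rules in balanced randomized trials with binary outcomes.

**Keywords:** variable importance; minimax testing; margin condition; decision boundary; higher-order estimation.

## 1 Introduction

When a prediction is used to make a decision, a feature is worth measuring only if it can improve that decision. Williamson et al. (2023) formalized this idea by defining importance as the loss in oracle predictiveness incurred when features are withheld. They showed that a plug-in estimator is efficient for many predictiveness measures, including classification accuracy. Its influence function vanishes at zero importance. To test the $\beta$-null hypothesis that importance is at most $\beta$, they therefore evaluated the full and reduced prediction functions on separate subsamples. The resulting standard error is of order $n^{-1/2}$ however small the importance is. They identified greater power as an open problem and suggested higher-order influence functions as one possible route.

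Most subsequent progress concerns squared error. Dai et al. (2024) and Verdinelli and Wasserman (2024) handle the degeneracy by adding noise or widening intervals, and Hudson (2023) studies inference at the boundary of the parameter space. Lundborg et al. (2024) document the power lost through sample-splitting and give a minimax optimal test of conditional mean independence. Their test does not settle the question for accuracy. A feature can have a large effect on the conditional mean without ever moving it across $1/2$, in which case its accuracy-based importance is zero.

The analogous hypothesis for treatment rules was studied by Shi et al. (2019); see also Li and Brunskill (2026). Chen et al. (2025) give root-$n$ inference for the optimal value when the decision boundary is a regular level set. The closest minimax results are those of Chen and Gao (2026), who obtain the rate $n^{-\gamma/(2\gamma+1)}$ for integrals over a hypersurface and analyze an elbow for quadratic integrals. Kania et al. (2025) study nulls with a tolerance in goodness-of-fit problems. To our knowledge, none of these works gives the smallest accuracy-based importance that can be detected.

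In this article, we bound the separation rate for the $\beta$-null from above and below in two Hölder models, uniformly over small $\beta$. The first model imposes the margin condition of Williamson et al. (2023). There, the exponent at $\beta=0$ tends to $1/2$ as smoothness decreases to the level their rate condition requires, so those two conditions do not permit any fixed polynomial improvement. The second model adds regularity of the decision boundaries. There, given enough smoothness, a second-order correction does help, and the optimal rate has three regimes. The efficiency bound describes only one of them.

Our arguments build on several established ideas.

- Smoothing an empirical accuracy to overcome cube-root behavior (Kim and Pollard, 1990) is due to Horowitz (1992).
- Our regret bound follows Audibert and Tsybakov (2007).
- Our quadratic correction is in the tradition of Bickel and Ritov (1988). It pairs coarse and fine resolutions in the spirit of Robins et al. (2008).
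- Our lower bounds use random signs (Ingster and Suslina, 2003) and moment matching (Lepski et al., 1999), which Juditsky and Nemirovski (2002) applied to tests of positivity.

Section 2 introduces the parameter and the models. Section 3 gives the rates and the estimators that attain them. Section 4 treats treatment rules, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2 Variable importance

### 2.1 Data structure and notation

We observe $n$ independent copies of $(X,Y)\sim P$. The outcome $Y$ is binary, and $X$ has density $w_P$ on $\mathcal X:=[0,1]^p$, where $p\ge2$. The features of interest are indexed by a nonempty proper subset $s$ of $\{1,\dots,p\}$. We label coordinates so that $1\notin s$ and $p\in s$. We write $T:=2Y-1$, $\mu_P(x):=E(Y\mid X=x)$ and $\mu_{P,s}(x):=E(Y\mid X_{-s}=x_{-s})$.

For a function $q$ on $\mathcal X$, we let $q^+$ and $q^-$ be its positive and negative parts. We set $\Pi q:=\int q\,dx_s$, viewed again as a function on $\mathcal X$. The Hölder norm $\|q\|_\gamma$ is the largest of the supremum norms of the derivatives of order at most $k:=\lceil\gamma\rceil-1$ and the $(\gamma-k)$-Hölder constants of those of order $k$. We write $|A|$ for the volume of a set and $B(y,r):=\{x\in\mathcal X:\|x-y\|_\infty\le r\}$. Unmarked integrals are Lebesgue integrals over $\mathcal X$.

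### 2.2 Oracle accuracy and the models considered

Define the discriminant function $q_P:=(2\mu_P-1)w_P$. A classifier $f$ has accuracy $P(Y=0)+\int fq_P$. The full and reduced oracles are therefore $f_P:=I(q_P>0)$ and $f_{P,s}:=I(\Pi q_P>0)$, and the importance of $X_s$ is
$$\psi(P):=\int q_P^+-\int(\Pi q_P)^+=\int|q_P|\,I(f_P\ne f_{P,s}).\tag{1}$$

For constants $\gamma>0$ and $L>2$, we consider the following conditions:

- **(C1)** (*smoothness*) $1/L\le w_P\le L$ and $\|q_P\|_\gamma\le L$;
- **(C2)** (*margin*) $P\{|\mu(X)-1/2|\le t\}\le Lt$ for all $t>0$ and each $\mu\in\{\mu_P,\mu_{P,s}\}$;
- **(C3)** (*regular boundaries*) for each $q\in\{q_P,\Pi q_P\}$ and each $x$ with $|q(x)|\le1/L$, some coordinate $j$ satisfies $|\partial_jq(x)|\ge1/L$ and $1/L\le x_j\le1-1/L$.

The *margin model* $\mathcal M_1$ consists of all distributions satisfying (C1) and (C2). For $\gamma>1$, the *regular model* $\mathcal M_2$ consists of those that also satisfy (C3).

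The smoothness in (C1) holds, for some $L$, when both $\mu_P$ and $w_P$ are Hölder of order $\gamma$. The density $w_P$ is unknown. Condition (C2) is a uniform version of the margin condition that Williamson et al. (2023) use for accuracy; conditions of this type go back to Mammen and Tsybakov (1999). Condition (C3) says that each discriminant function crosses zero with nonzero slope, and that its zero set meets the faces of the cube transversally.

Fix $\alpha\in(0,1/2)$. The *separation rate* $\rho_n(\beta;\mathcal M)$ is the infimum of all $\rho>0$ for which some test of
$$H_0:\psi(P)\le\beta\quad\text{versus}\quad H_1:\psi(P)\ge\beta+\rho$$
has both error probabilities at most $\alpha$, uniformly over $P\in\mathcal M$.

## 3 Estimation and inference

### 3.1 Separation rates for the β-null hypothesis

For $\nu\in\{1,p\}$, define
$$\lambda_\nu(\beta):=\min\{\beta^{1/4}n^{-1/2},\ \beta^{1/2}n^{-\gamma/(2\gamma+\nu)}\},$$
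and set
$$r_1(\beta):=\lambda_p(\beta)+n^{-2\gamma/(2\gamma+p)},\qquad r_2(\beta):=\lambda_1(\beta)+n^{-4\gamma/(4\gamma+p+1)}.$$

Throughout, $L\geq L_0(p,\gamma)$ is sufficiently large, $\beta_0=\beta_0(p)>0$ is sufficiently small, and $n\ge n_0$. The number $n_0$ and the positive constants $c$ and $C$ depend only on $(p,\gamma,L,\alpha)$. In particular, $\beta$ may vary with $n$.

**Theorem 1.** *Let $\gamma>0$. Set $\epsilon_n:=1$ if $\gamma\ge p$ and $\epsilon_n:=(\log n)^{-p-3}$ otherwise. For every $\beta\in[0,\beta_0]$,*
$$c\{\lambda_p(\beta)+\epsilon_nn^{-2\gamma/(2\gamma+p)}\}\le\rho_n(\beta;\mathcal M_1)\le Cr_1(\beta).$$
*The lower bound holds even if $X$ is known to be uniform.*

With uniform features and $\gamma>p/2$, both conditional means can be estimated at rate $o_P(n^{-1/4})$ in supremum norm, as Williamson et al. (2023) require. The exponent $2\gamma/(2\gamma+p)$ tends to $1/2$ as $\gamma\downarrow p/2$. Thus, for any $\delta>0$, there is a model satisfying their margin and rate conditions in which no test can uniformly detect an importance of $n^{-1/2-\delta}$.

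For $\gamma\le p$, our proof shows that the ordinary difference of two held-out accuracies, computed on a common test set, attains $r_1$. In that range, further corrections can gain at most logarithmic factors.

**Theorem 2.** *Let $\gamma>1$. For every $\beta\in[0,\beta_0]$, we have $\rho_n(\beta;\mathcal M_2)\ge cr_2(\beta)$, even if $X$ is known to be uniform. If*
$$4\gamma^2>(\gamma+1)(p+1),\tag{2}$$
*then also $\rho_n(\beta;\mathcal M_2)\le Cr_2(\beta)$.*

Condition (2) holds whenever $\gamma\ge(p+5)/4$. It also holds whenever $\gamma\ge2$ and $\gamma>p/2$. To describe the rate, let
$$\beta_n^-:=n^{2\gamma/(2\gamma+1)-8\gamma/(4\gamma+p+1)},\qquad\beta_n^+:=n^{-2/(2\gamma+1)}.$$
Condition (2) is equivalent to $\beta_n^-=o(\beta_n^+)$, so it gives the following three regimes.

| Threshold | Order of $\rho_n(\beta;\mathcal M_2)$ |
|---|---|
| $0\le\beta\le\beta_n^-$ | $n^{-4\gamma/(4\gamma+p+1)}$ |
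| $\beta_n^-\le\beta\le\beta_n^+$ | $\beta^{1/2}n^{-\gamma/(2\gamma+1)}$ |
| $\beta_n^+\le\beta\le\beta_0$ | $\beta^{1/4}n^{-1/2}$ |

The first rate is the classical squared $L_2$ detection rate in dimension $p+1$ rather than $p$. As an example, take $p=4$, $\gamma=3$ and $\beta=0$. The sample-split exponent is $1/2$, whereas the optimal exponent is $3/5$ in the margin model and $12/17$ in the regular model.

The third regime reflects the efficiency bound. Even with both oracles known, the plug-in estimator is an average of $T\{f_P(X)-f_{P,s}(X)\}$, whose variance is $P\{f_P(X)\ne f_{P,s}(X)\}-\psi(P)^2$. For the distributions (5) below with $\xi=0$, this variance is of order $\psi(P)^{1/2}$. By the Lindeberg theorem, the oracle plug-in estimator then has error of exact order $\psi(P)^{1/4}n^{-1/2}$, provided $n\psi(P)^{1/2}\to\infty$.

This error exceeds $r_2\{\psi(P)\}$ by a power of $n$ when $\psi(P)$ is a power of $n$ strictly inside the second regime. In that regime, the two oracles disagree on a thin layer, and observations just outside the layer are informative about what happens within it. The plug-in estimator does not use them. There is no conflict with efficiency theory, which concerns neighborhoods of a fixed distribution with positive importance.

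### 3.2 Estimators that attain the rates

We use a kernel that needs no separate boundary correction. Let $\omega$ be a smooth density with compact support in $(0,1)^p$. Let $\{\mathsf p_a\}$ be an $L_2(\omega)$-orthonormal basis of the polynomials of degree at most $\lceil\gamma\rceil$. For $0<u\le1$, define
$$K_u(x,y):=u^{-p}\omega(z)\sum_a\mathsf p_a(x)\mathsf p_a(z),\qquad z:=x+(y-x)/u.$$
Take disjoint subsamples $D_1,D_2,D_3$ of size $m:=\lfloor n/3\rfloor$, and set
$$\hat q^{(i)}_u(x):=m^{-1}\sum_{l\in D_i}T_lK_u(x,X_l).$$

The two main bandwidths are $b:=n^{-1/(2\gamma+p)}$ and $h:=n^{-2/(4\gamma+p+1)}$, so that $h<b$. Let $J:=\lfloor\log_2(b/h)\rfloor$, $h_k:=2^kh$ and $h_k':=2^{-3k/2}h$. Define $\hat\Delta_k:=\hat q^{(2)}_{h_k}-\hat q^{(2)}_{h_{k+1}}$ for $0\le k<J$, and $\hat\Delta_J:=\hat q^{(2)}_{h_J}$. For a finite measure $\sigma$, we estimate $\int q_P^2\,d\sigma$ by
$$Q_n(\sigma):=\sum_{k=0}^J\int\hat\Delta_k\,\{2\hat q^{(3)}_{h_k'}-\hat q^{(3)}_h\}\,d\sigma.$$
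Let $\tilde Q_n(\sigma)$ be the same statistic computed after replacing $X_s$ in each observation by independent uniform variables. The modified data have discriminant function $\Pi q_P$.

**Algorithm 1.** *Estimation of $\psi(P)$ in $\mathcal M_j$, for $j\in\{1,2\}$.*

1. Compute $q_n:=\hat q_b^{(1)}$ and the classifiers $f_n:=I(q_n>0)$ and $f_{n,s}:=I(\Pi q_n>0)$. Let $d_n:=f_n-f_{n,s}$ and $\mathcal D:=\{d_n\neq0\}$.
2. Set $\nu:=p$ if $j=1$ and $\nu:=1$ if $j=2$. With $g:=n^{-1/(2\gamma+\nu)}$, compute
$$\ell_n:=\begin{cases}m^{-1}\sum_{l\in D_2}T_l\,d_n(X_l)&\text{if }|\mathcal D|>g^\nu,\\[2pt]\int d_n\,\hat q_g^{(2)}&\text{if }|\mathcal D|\le g^\nu.\end{cases}$$
3. If $j=1$, return $\psi_{1,n}:=\ell_n$.
4. If $j=2$, let $\sigma_n$ be surface measure on $\{q_n=0\}$ weighted by $1/|\nabla q_n|$. Define $\sigma_{n,s}$ in the same way from $\Pi q_n$. Replace either by zero if it is not a finite measure.
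5. Return $\psi_{2,n}:=\ell_n+\tfrac12\{Q_n(\sigma_n)-\tilde Q_n(\sigma_{n,s})\}$, truncated to $[0,1]$.

The first case of step 2 is the usual difference in held-out accuracy. The second smooths that difference when the disagreement set is small. Step 5 corrects for the regrets of the two fitted classifiers.

**Theorem 3.** *Let $j=1$ and $\gamma>0$, or let $j=2$ and suppose that (2) holds. For every $P\in\mathcal M_j$,*
$$E_P|\psi_{j,n}-\psi(P)|\le C_0\,r_j\{\psi(P)\},$$
*where $C_0$ depends only on $(p,\gamma,L)$.*

The estimators do not depend on $\beta$, so their precision adapts to the unknown importance. This suggests the confidence set
$$I_n:=\{t\ge0:|\psi_{j,n}-t|\le C_0r_j(t)/\alpha\}.$$

**Corollary 1.** *Under the conditions of Theorem 3, the following statements hold.*

*(a) For every $P\in\mathcal M_j$, with probability at least $1-\alpha$, the set $I_n$ contains $\psi(P)$ and has diameter at most $Cr_j\{\psi(P)\}$. Rejecting when $I_n\cap[0,\beta]=\emptyset$ attains the upper bound of Theorem $j$.*

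*(b) Consider any confidence set with coverage at least $1-\alpha$ throughout $\mathcal M_j$. For each $\beta\in[0,\beta_0]$, there is some $P\in\mathcal M_j$ with $\psi(P)=\beta$ under which, with probability at least $1/2-\alpha$, its diameter is at least the lower bound of Theorem $j$.*

## 4 Extension to treatment rules

Example 5 of Williamson et al. (2023) measures the predictiveness of a treatment rule by the mean outcome it produces. Consider a trial with binary outcome $Y$, in which treatment $A$ is assigned by a fair coin. Let
$$\tau(x):=E(Y\mid A=1,X=x)-E(Y\mid A=0,X=x).$$
The importance of $X_s$ for choosing treatment is $E\{\tau(X)^+\}-E([E\{\tau(X)\mid X_{-s}\}]^+)$.

**Corollary 2.** *Theorems 1–3 and Corollary 1 hold for this parameter when $(1+\tau)/2$ replaces $\mu_P$ in the definitions of the models, and $T:=(2A-1)(2Y-1)$.*

Indeed, the label $Y^*:=I(Y=A)$ has conditional mean $(1+\tau)/2$. Its accuracy-based importance is therefore the parameter above, which transfers the upper bounds. Conversely, classification data $(X,Y^*)$ can be turned into trial data by drawing an independent fair coin $A$ and setting $Y:=AY^*+(1-A)(1-Y^*)$. This transfers the lower bounds.

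## 5 Discussion

The room for improving the sample-split test depends on the geometry of the decision boundary. A margin condition allows small regions where the conditional mean stays close to $1/2$, and these limit the power of every test. Regular boundaries exclude such regions and make a second-order correction useful. This distinction is invisible in first-order theory at a fixed positive importance.

Several questions remain. Theorem 1 has a logarithmic gap when $\gamma<p$, and we have not matched the lower bound of Theorem 2 when (2) fails. Our bandwidths depend on $\gamma$, and our critical values depend on $L$ and are conservative. The procedures thus establish attainable rates, but routine use would require data-driven calibration. We have also not treated the area under the ROC curve.

# SUPPLEMENTARY MATERIAL

## 6 Proof of theorems

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $(p,\gamma,L,\alpha)$.

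In both lower bounds, $P_q$ denotes the distribution with $X$ uniform and $E(T\mid X)=q(X)$, where $|q|\le1/2$. We construct two priors on the model. The first is supported on $\{\psi=\beta\}$, and the second gives probability $1-o(1)$ to $\{\psi\ge\beta+\rho\}$, uniformly in $\beta$. If the induced laws of the sample are within total variation distance $(1-2\alpha)/4$, then the two worst-case error probabilities of any test sum to at least $1/2+\alpha$ for large $n$. Since this exceeds $2\alpha$, it follows that $\rho_n\ge\rho$.

For two-point comparisons, we use
$$\chi^2(P_{q'},P_q)=\int\frac{(q'-q)^2}{1-q^2}\le2\|q'-q\|_2^2.$$
It therefore suffices that $n\|q'-q\|_2^2$ be small. Below, $\eta\in(0,1/2]$ is a sufficiently small constant. We also fix a smooth even function $\phi$ that equals one on $[-1,1]$, vanishes outside $[-2,2]$ and is nonincreasing on $[0,\infty)$.

### 6.1 Proof of the lower bound in Theorem 1

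*A family of distributions.* Let $S(x):=x_1+\dots+x_p$, so that $|\{S^p\le y\}|=y/p!$ for $0\le y\le1$. Let $\mathcal K:=\{S\le1/2\}$ and $\chi:=\phi(4S)$. We call $F$ *admissible* if

- $-1/2\le F\le1$ on $\mathcal K$, and $F\ge8^{-p}$ on $\{1/4\le S\le1/2\}$;
- $\|F\|_\gamma\le C_1$ and $|\{|F|\le y\}\cap\mathcal K|\le C_1y$ for all $y>0$, where $C_1=C_1(p,\gamma)$ is sufficiently large.

Given admissible $F$ and $G$, we place them at opposite vertices of the cube:
$$q(x):=\tfrac12\big[1+\chi(x)\{F(x)-1\}+\chi(\mathbf 1-x)\{G(\mathbf 1-x)-1\}\big].\tag{3}$$
Then $-1/4\le q\le1/2$, and $q=1/2$ on at least half of each line through the cube in direction $x_p$. Hence $\Pi q\ge1/8$.

On $\{S\le1/4\}$ we have $q=F/2$, and on $\{S\ge p-1/4\}$ we have $q(x)=G(\mathbf 1-x)/2$. Elsewhere, $q\ge8^{-p}/2$. It follows that $P_q\in\mathcal M_1$ for $L\ge L_0$, and
$$\psi(P_q)=\int q^-=\frac12\int_{\mathcal K}(F^-+G^-).\tag{4}$$
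Define $t\ge0$ by $\beta=t^2/(4\,p!)$. For small $\beta_0$, the function $G_0:=S^p-t$ is admissible and contributes exactly $\beta$ to (4).

*A two-point bound.* Take $F=1$, and compare $G_0$ with $G_1:=G_0-a\phi(S/\delta)$, where
$$\delta:=\max\{(2t)^{1/p},\ b,\ n^{-1/(3p)}\},\qquad a:=\eta(n\delta^p)^{-1/2}.$$
We may assume that $\delta\le1/8$. The definition of $\delta$ gives $a\le\eta\min(\delta^\gamma,\delta^p)$, and so $t+a\le\delta^p$. The function $G_1$ has bounded Hölder norm and increases in $S^p$ with slope at least one, so it is admissible.

On $\{S\le\delta\}$ we have $G_1=S^p-t-a$, and elsewhere $G_1\geq0$. The corresponding importance is thus $(t+a)^2/(4\,p!)$. The two discriminant functions satisfy $n\|q'-q\|_2^2\lesssim na^2\delta^p=\eta^2$. Therefore, $\rho_n\gtrsim ta+a^2$. There are three cases.

- If $\delta=(2t)^{1/p}$, then $ta\asymp(t/n)^{1/2}\gtrsim\lambda_p(\beta)$. Also $ta\gtrsim(b^p/n)^{1/2}=b^{p+\gamma}$, which is at least $b^{2\gamma}$ when $\gamma\ge p$.
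- If $\delta=b$, then $ta+a^2\asymp tb^\gamma+b^{2\gamma}\gtrsim r_1(\beta)$.
- Otherwise, $\gamma<p$ and $2t\le n^{-1/3}$. Then $a^2\asymp n^{-2/3}\gtrsim(t/n)^{1/2}\gtrsim\lambda_p(\beta)$.

This proves the result for $\gamma\ge p$. For $\gamma<p$, it remains to show that $\rho_n\gtrsim b^{2\gamma}(\log n)^{-p-3}$.

*A flat region.* Suppose that $\gamma<p$. Keep $G=G_0$, and now set $a:=b^\gamma$ and $r:=a^{1/p}$. The cube $[0,r]^p$ contains $N:=\lfloor r/b\rfloor^p\asymp b^{\gamma-p}$ disjoint cells of side $b$. Denote their centers by $z_j$, and let
$$\varphi(x):=\{(1-4\|x\|_2^2)^+\}^p,\qquad\varphi_j(x):=\varphi\{(x-z_j)/b\}.$$
Set $M:=\lceil\log n\rceil$ and $\vartheta:=\cos(\pi/M)\ge1/2$. For $\theta\in[-1,1]^N$, define
$$F_\theta:=\{(S-pr)^+\}^p+a\Big(\vartheta-\sum_j\theta_j\varphi_j\Big).$$
The first term vanishes on every cell.

We check that $F_\theta$ is admissible. Its Hölder norm is bounded because $\gamma<p$ and $a=b^\gamma$, and the range conditions hold for large $n$. If $y\ge a/4$, then $|F_\theta|\le y$ implies $S\le pr+(9y)^{1/p}\lesssim y^{1/p}$, which defines a set of volume $O(y)$.

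If $y<a/4$, then $|F_\theta|\le y$ can hold only within a cell, and there it reads $|\theta_j\varphi_j-\vartheta|\le y/a$. This forces $\theta_j\ge1/4$ and confines $\varphi_j$ to a subinterval of $[1/4,1]$ of length at most $8y/a$. The volume of $\{\varphi\ge z\}$ is a constant times $(1-z^{1/p})^{p/2}$, which is Lipschitz in $z\in[1/4,1]$ because $p\ge2$. The total volume is therefore $O(Nb^py/a)=O(y)$, as required.

*The priors.* Take the $\theta_j$ to be independent copies of $\cos(\pi U/M)$. Under the first prior, $U$ is uniform on the odd residues modulo $2M$. Under the second, it is uniform on the even residues. An equally spaced grid of $M$ points on the circle integrates trigonometric polynomials of degree below $M$ exactly. The two laws of $\theta_j$ thus have the same first $M-1$ moments.

Under the first prior, $\theta_j\le\vartheta$, so $F_\theta\ge0$ and $\psi=\beta$. Under the second, $\theta_j=1$ with probability $1/M$. Since $N/M\to\infty$, at least $N/(2M)$ cells have $\theta_j=1$, with probability tending to one. Because $1-\vartheta\asymp M^{-2}$ and $\varphi(x)\ge1-4p\|x\|_2^2$, each such cell contributes
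$$\tfrac12ab^p\int_{\mathbb R^p}(\varphi-\vartheta)^+\gtrsim ab^pM^{-p-2}$$
to (4). On this event, $\psi-\beta\gtrsim a^2M^{-p-3}$.

*Indistinguishability.* Condition on the covariates, whose law is the same under both priors. The label vectors in different cells are then independent, and the labels outside all cells have a common law.

In a cell with $k$ observations, the density of the labels relative to the uniform law on $\{-1,1\}^k$ is
$$\prod_{i=1}^k\{1+T_iq(X_i)\}=\sum_{H\subseteq\{1,\dots,k\}}\ \prod_{i\in H}q(X_i)\prod_{i\in H}T_i.$$
The coefficient indexed by $H$ is a polynomial in $\theta_j$ of degree at most $\#H$, bounded in absolute value by $a^{\#H}$. Its two prior means agree when $\#H<M$. The products $\prod_{i\in H}T_i$ are orthonormal under the uniform law. By the Cauchy–Schwarz inequality, the total variation distance in this cell is at most $\{\sum_{l\ge M}\binom kla^{2l}\}^{1/2}$.

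The cell count satisfies $E\binom kl\le(nb^p)^l/l!$, and $nb^pa^2=1$. Summing over cells and applying Jensen's inequality bounds the overall distance by
$$N\Big(\sum_{l\ge M}1/l!\Big)^{1/2}\le n(2/M!)^{1/2}\longrightarrow0.$$
This gives the remaining bound. ∎

### 6.2 Proof of the lower bound in Theorem 2

Write $u:=x_1-1/2$ and $v:=(x_2,\dots,x_p)$. Fix a nonzero smooth function $\zeta$ supported in $(0,1/2)$, with $|\zeta|\le1$ and $\int_0^1\zeta=0$. Define $t\ge0$ by $\beta=t^2\|\zeta\|_2^2/4$, and take $\beta_0$ small enough that $t\le1/16$. Consider
$$q(x):=\tfrac12\{u+t\zeta(x_p)+\phi(u/\delta)\xi(v)\},\tag{5}$$
where $\delta\le1/8$ and $\xi$ has the following properties:

- $\xi$ integrates to zero in $x_p$, and $\|\xi\|_\infty\le\eta\delta$;
- $|t\zeta+\xi|\le\delta$ wherever $\xi\neq0$;
- the Hölder norm of $\phi(u/\delta)\xi(v)$ is bounded by a constant depending only on $(p,\gamma)$.

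Then $\Pi q=u/2$ and $|q-u/2|\le1/16$. For small $\eta$, we also have $\partial_1q\ge1/4$. These facts give (C1)–(C3) for $L\geq L_0$, using the first coordinate in (C3).

For each $v$, the only zero of $q$ is at $u=-(t\zeta+\xi)$. Between this point and $u=0$, the function $q$ is linear with slope $1/2$. By (1),
$$\psi(P_q)=\frac14\int\{t\zeta(x_p)+\xi(v)\}^2dv.$$
The null distribution uses $\xi=0$ and has importance $\beta$. Denote its discriminant function by $q_0$.

*A two-point bound.* Take $\delta:=\max\{2t,n^{-1/(2\gamma+1)}\}$ and $\xi:=a\zeta$, with $a:=\eta(n\delta)^{-1/2}$. Since $a\le\eta\delta^\gamma\le\eta\delta$, the three properties hold. Moreover, $n\|q-q_0\|_2^2\lesssim\eta^2$. Hence $\rho_n\gtrsim ta\asymp\lambda_1(\beta)$.

*A mixture bound.* Take $\delta:=h$. Choose $N\asymp h^{1-p}$ disjoint cubes of side $h$ in $\{v:x_p>1/2\}$. On each, place a copy $\varphi_j$ of one fixed nonzero smooth bump, with its argument rescaled so that it is supported in that cube. We take the bump to be bounded by one and to integrate to zero in its last coordinate.

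With independent uniform signs $\varepsilon_j$, set $\xi:=\eta h^\gamma\sum_j\varepsilon_j\varphi_j$. The supports of $\xi$ and $\zeta$ are disjoint. The three properties hold, and $\psi(P_q)-\beta\asymp h^{2\gamma}$ for every choice of signs. Let
$$\iota_j:=\int\frac{\{\eta h^\gamma\phi(u/h)\varphi_j(v)/2\}^2}{1-q_0^2}\lesssim\eta^2h^{2\gamma+p}.$$
With $\varepsilon'$ an independent copy of $\varepsilon$, the divergence of the mixture from $P_{q_0}^n$ satisfies
$$1+\chi^2=E\Big(1+\sum_j\varepsilon_j\varepsilon_j'\iota_j\Big)^n\le\prod_j\cosh(n\iota_j)\le\exp(C\eta^4n^2h^{4\gamma+p+1})=\exp(C\eta^4).$$
Taking $\eta$ small yields $\rho_n\gtrsim h^{2\gamma}$. The larger of the two bounds is of order $r_2(\beta)$. ∎

### 6.3 Proof of Theorem 3

Write $q:=q_P$, $\psi:=\psi(P)$ and $K_uq(x):=\int K_u(x,y)q(y)\,dy=E\hat q^{(i)}_u(x)$. The constants in this proof do not depend on $\alpha$.

*Kernel bounds.* The substitution $y=(1-u)x+uz$ shows that $K_u(x,\cdot)$ is supported in $B(x,u)$ and reproduces polynomials of degree at most $\lceil\gamma\rceil$. Its derivatives of order $i\le2$ in $x$ are $O(u^{-p-i})$. Subtracting a Taylor polynomial of $q$ gives
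$$\|K_uq-q\|_\infty\lesssim u^\gamma,\qquad\text{and, if }\gamma>1,\qquad\|\nabla(K_uq-q)\|_\infty\lesssim u^{\gamma-1}.\tag{6}$$

*Margin bounds.* By (C1) and (C2), the sets $\{|q|\le t\}$ and $\{|\Pi q|\le t\}$ have volume $O(t)$. If a set $A$ satisfies $|A\cap\{|q|\le t\}|\le\kappa t$ for all $t$, then choosing $t=|A|/(2\kappa)$ gives $|A|^2\le4\kappa\int_A|q|$. Consequently,
$$|A|^2\lesssim\int_A|q|\quad\text{for }A\subseteq\mathcal X,\qquad|A|^2\lesssim g^{p-\nu}\int_A|q|\quad\text{for }A\subseteq B(y,g).\tag{7}$$
When $\nu=p$, the second bound follows from the first. When $\nu=1$, it follows from Lemma 1(a) in Section 7.

*Decomposition.* Define the regrets
$$R:=\int|q|\,I(f_n\ne f_P),\qquad R_s:=\int|\Pi q|\,I(f_{n,s}\ne f_{P,s}).$$
Then $\int qf_n=\int q^+-R$ and $\int qf_{n,s}=\int(\Pi q)^+-R_s$. With $\ell:=\int qd_n$, it follows that
$$\psi=\ell+R-R_s.\tag{8}$$
Also $\int|q|\,I(f_{n,s}\ne f_P)=\psi+R_s$. Setting $W:=\psi+R+R_s$ and using (7), we obtain
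$$\int_{\mathcal D}|q|\le W,\qquad|\mathcal D|\lesssim W^{1/2}.\tag{9}$$

Since $nb^p=b^{-2\gamma}$, the fourth-moment bound for independent sums and (6) give
$$E|q_n(x)-q(x)|^4\lesssim b^{4\gamma}+(nb^p)^{-2}+(nb^p)^{-3}\lesssim b^{4\gamma}.$$
By Markov's inequality, $ER\lesssim\int|q|\min(1,b^{4\gamma}/q^4)$. The set $\{|q|\le b^\gamma\}$ contributes $O(b^{2\gamma})$, and the shell $\{2^kb^\gamma<|q|\le2^{k+1}b^\gamma\}$ contributes $O(4^{-k}b^{2\gamma})$. Jensen's inequality gives the same moment bound for $\Pi q_n-\Pi q$, so the argument also applies to $R_s$. Hence
$$E(R+R_s)\lesssim b^{2\gamma}.\tag{10}$$

*The linear term.* Condition on $D_1$, and note that $(ng^\nu)^{-1}=g^{2\gamma}$. We claim that
$$E\{(\ell_n-\ell)^2\mid D_1\}\lesssim\min\{|\mathcal D|/n,\ Wg^{2\gamma}\}\lesssim\lambda_\nu(W)^2.\tag{11}$$
The second inequality follows from (9). For the first, we consider the two cases of step 2.

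If $|\mathcal D|>g^\nu$, then $\ell_n$ is unbiased with variance $O(|\mathcal D|/n)$. In this case, $|\mathcal D|/n\le|\mathcal D|^2g^{2\gamma}\lesssim Wg^{2\gamma}$.

If $|\mathcal D|\le g^\nu$, the squared bias is $O(|\mathcal D|^2g^{2\gamma})$, which is both $O(|\mathcal D|/n)$ and $O(Wg^{2\gamma})$. The variance is at most a constant times
$$\frac{1}{ng^{2p}}\int|\mathcal D\cap B(y,g)|^2\,dy.$$
Bounding one factor in the integrand by $(2g)^p$ and applying Fubini's theorem shows that this is $O(|\mathcal D|/n)$. Using instead the second part of (7) shows that it is $O\{W/(ng^\nu)\}$. This proves (11).

The function $\lambda_\nu$ is increasing and concave and vanishes at zero, so it is subadditive. From (10) and (11),
$$E|\ell_n-\ell|\lesssim\lambda_\nu(\psi)+b^\gamma g^\gamma.\tag{12}$$

*The case $j=1$.* Here $g=b$, so (8), (10) and (12) prove the claim.

We can also verify the remark following Theorem 1. If the first case of step 2 is always used, the expected error is $O\{(\psi+b^{2\gamma})^{1/4}n^{-1/2}+b^{2\gamma}\}$. We have $t^{1/4}n^{-1/2}=\lambda_p(t)$ for $t\ge b^{2p}$. When $\gamma\le p$, this applies to $t=\psi+b^{2\gamma}$, and the error is again $O\{r_1(\psi)\}$.

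*The case $j=2$.* The inequality $1/x+1/y\ge4/(x+y)$, applied with $x=2\gamma+p$ and $y=2\gamma+1$, gives $b^\gamma g^\gamma\le h^{2\gamma}$. It remains to estimate $R$ and $R_s$ with error $O(h^{2\gamma})$.

With probability at least $1-1/n$,
$$\|q_n-q\|_\infty\lesssim b^\gamma\sqrt{\log n},\qquad\|\nabla(q_n-q)\|_\infty\lesssim b^{\gamma-1}\sqrt{\log n}.\tag{13}$$
Indeed, the summands of a derivative of order $i\le1$ are $O(b^{-p-i})$, have variance $O(b^{-p-2i})$, and are Lipschitz in $x$ with constant $O(b^{-p-2})=O(n)$. Bernstein's inequality on a grid of mesh $n^{-2}$, together with (6), gives (13). Averaging over $x_s$ gives the same bounds for $\Pi q_n-\Pi q$.

On this event, Lemma 1(c) yields
$$\Big|R-\frac12\int q^2d\sigma_n\Big|+\Big|R_s-\frac12\int(\Pi q)^2d\sigma_{n,s}\Big|\lesssim b^{3\gamma-1}(\log n)^{3/2}\lesssim h^{2\gamma}.$$
The first inequality uses $\gamma\min(\gamma-1,1)\ge\gamma-1$. The second holds because (2) is equivalent to
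$$\frac{3\gamma-1}{2\gamma+p}>\frac{4\gamma}{4\gamma+p+1}.$$

By (13) and Lemma 1(b), Lemma 2 applies to $Q_n(\sigma_n)$, conditionally on $D_1$. It also applies to $\tilde Q_n(\sigma_{n,s})$, because the modified data satisfy (C1) with density $\Pi w_P$ and discriminant function $\Pi q$. Both surface integrals are thus estimated with expected error $O(h^{2\gamma})$.

Truncation to $[0,1]$ cannot increase the error, and it limits the contribution of the event where (13) fails to $1/n\le h^{2\gamma}$. Combining these bounds with (8) and (12) completes the proof. ∎

### 6.4 Proof of Corollary 1 and of the upper bounds in Theorems 1 and 2

Write $r:=r_j$ and $A:=C_0/\alpha$. By Markov's inequality, $\psi(P)\in I_n$ with probability at least $1-\alpha$.

In both models, $g^{2\gamma}\le r(0)$. Subadditivity of $\lambda_\nu$ therefore gives $r(t')\le r(t)+\{|t'-t|\,r(0)\}^{1/2}$. If $t,t'\in I_n$, then
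$$|t'-t|\le Ar(t)+Ar(t')\le2Ar(t)+\tfrac12|t'-t|+\tfrac12A^2r(0),$$
so that $|t'-t|\le(4A+A^2)r(t)$. Taking $t=\psi(P)$ bounds the diameter.

The test has level $\alpha$ by the coverage property. If it fails to reject while $\psi(P)\in I_n$, we may take $t\le\beta$ and $t'=\psi(P)$ to obtain $\psi(P)\le\beta+(4A+A^2)r(\beta)$. Its type II error is thus at most $\alpha$ at all larger importance values. This proves (a) and both upper bounds.

For (b), use whichever pair of priors from Section 6.1 or 6.2 has the larger separation $\rho$ in $\mathcal M_j$. Consider the test that rejects when the given confidence set meets $[\beta+\rho,\infty)$. Its type II error is at most $\alpha$. Since the two errors sum to at least $1/2+\alpha$, it rejects with probability at least $1/2$ under some $P$ in the finite support of the first prior. Under this $P$, with probability at least $1/2-\alpha$, the set contains both $\beta$ and a point no smaller than $\beta+\rho$. ∎

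## 7 Additional technical details

### 7.1 Regret near a regular boundary

**Lemma 1.** *Let $\gamma>1$ and $\gamma':=\min(\gamma-1,1)$. Suppose that $\|q\|_\gamma\le L$ and that $q$ has the property in (C3). There is a constant $c_0=c_0(p,\gamma,L)>0$ for which the following holds. Let $\tilde q$ be continuously differentiable, with $e_0:=\|\tilde q-q\|_\infty\le c_0$ and $e_1:=\|\nabla(\tilde q-q)\|_\infty\le c_0$. Let $\sigma$ be surface measure on $\{\tilde q=0\}$ weighted by $1/|\nabla\tilde q|$. Then, for all $y\in\mathcal X$, $0<r\le1$ and $t>0$:*

*(a) $|\{|q|\le t\}\cap B(y,r)|\lesssim tr^{p-1}$;*

*(b) $\sigma\{B(y,r)\}\lesssim r^{p-1}$;*

*(c) with $\mathcal E:=\{I(\tilde q>0)\ne I(q>0)\}$,*
$$\Big|\int_{\mathcal E}|q|-\frac12\int q^2d\sigma\Big|\lesssim e_0^2(e_1+e_0^{\gamma'}).$$

*Proof.* Set $H:=4L(2+pL)+1$. Choose a small constant $\delta\le1/(HL)$, and let $c_0:=\delta$. Fix a finite Lipschitz partition of unity on $\mathcal X$ whose members have supports of supremum-norm diameter at most $\delta$. Both $\mathcal E$ and $\{\tilde q=0\}$ lie in $\{|q|\le c_0\}$, so we retain only the members whose supports meet this set.

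For such a member $\chi$, choose $x^*$ in its support with $|q(x^*)|\le c_0$. Let $j$ be the coordinate supplied by (C3), and write $x=(u,v)$ with $u=x_j$. The support of $\chi$ lies in the box
$$\{x\in\mathcal X:|u-u^*|\le H\delta,\ \|v-v^*\|_\infty\le\delta\},$$
and $[u^*-H\delta,u^*+H\delta]\subseteq[0,1]$.

The gradient of $q$ is $\gamma'$-Hölder. For small $\delta$, the derivatives $\partial_uq$ and $\partial_u\tilde q$ therefore have one common sign throughout the box, and their absolute values are at least $1/(4L)$. At $(u^*,v)$, both $|q|$ and $|\tilde q|$ are at most $(2+pL)\delta$. Each line of the box in direction $u$ thus contains exactly one zero $u_0(v)$ of $q$ and exactly one zero $\tilde u(v)$ of $\tilde q$.

Each such line meets $\{|q|\le t\}$ in a set of length at most $8Lt$. Integrating over $v$ and summing over boxes proves (a) for $t\le c_0$. For larger $t$, it follows from $|B(y,r)|\le(2r)^p$.

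By the area formula for a graph, the restriction of $\sigma$ to the box is $dv/a(v)$, where $a(v):=|\partial_u\tilde q(\tilde u(v),v)|\asymp1$. This proves (b).

Up to endpoints, $\mathcal E$ meets each line in the segment joining $u_0(v)$ and $\tilde u(v)$. Its length $l(v)$ is at most $4Le_0$. Set $e:=e_1+e_0^{\gamma'}$. On this segment, $|\partial_uq|=a(v)+O(e)$ and $\chi=\chi(\tilde u(v),v)+O(e_0)$. Hence
$$\int_{\text{segment}}\chi|q|\,du=\tfrac12\chi(\tilde u,v)\,a\,l^2+O(e_0^2e),\qquad\frac{q(\tilde u,v)^2}{a}=a\,l^2+O(e_0^2e).$$
Substituting the second identity into the first, integrating over $v$ and summing over $\chi$ proves (c). ∎

### 7.2 Estimation of a small quadratic surface integral

**Lemma 2.** *Suppose that (C1) holds, and write $q:=q_P$. Let $\sigma$ be a nonrandom measure on $\mathcal X$ with $\sigma\{B(y,r)\}\lesssim r^{p-1}$ for all $y\in\mathcal X$ and $0<r\le1$. Suppose that $|q|\lesssim b^\gamma\sqrt{\log n}$ on its support. Then*
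$$E\Big|Q_n(\sigma)-\int q^2d\sigma\Big|\lesssim h^{2\gamma}.$$

*Proof.* The total mass of $\sigma$ is bounded. Since $p\ge2$, the ratio $b/h$ is a positive power of $n$, and so $J\asymp\log n$.

Let $\Delta_k:=E\hat\Delta_k$. For $k<J$, (6) gives $|\Delta_k|\lesssim h_k^\gamma$. Since $b/2<h_J\le b$, we also have $|\Delta_J|\lesssim h_J^\gamma\sqrt{\log n}$ on the support of $\sigma$. On that support, therefore,
$$|\Delta_k|\lesssim(1+k)^{1/2}h_k^\gamma\qquad(0\le k\le J).\tag{14}$$

*Bias.* Since $\sum_k\Delta_k=K_hq$,
$$q^2-\sum_k\Delta_k(2K_{h_k'}q-K_hq)=(q-K_hq)^2+2\sum_k\Delta_k(q-K_{h_k'}q).$$
By (6) and (14), the absolute bias is at most a constant times
$$h^{2\gamma}\Big\{1+\sum_k(1+k)^{1/2}2^{-k\gamma/2}\Big\}\lesssim h^{2\gamma}.$$

*Variance.* Fix $k$ and $u\in\{h_k',h\}$. Write $Z:=\hat\Delta_k-\Delta_k$ and $Z':=\hat q_u^{(3)}-K_uq$, which are independent and centered. Then
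$$\int(\hat\Delta_k\hat q_u^{(3)}-\Delta_kK_uq)\,d\sigma=\int\Delta_kZ'\,d\sigma+\int(K_uq)Z\,d\sigma+\int ZZ'\,d\sigma.\tag{15}$$

For any bandwidth $\delta\leq1$, the function $y\mapsto\int|K_\delta(x,y)|\,d\sigma(x)$ is $O(1/\delta)$ and has bounded Lebesgue integral. Thus, if $|F|\le a$ on the support of $\sigma$,
$$\operatorname{var}\Big(\int F\hat q_\delta^{(i)}d\sigma\Big)\lesssim\frac{a^2}{n\delta}.\tag{16}$$

We now use $h^{4\gamma}=n^{-2}h^{-p-1}$ and $h_k^{2\gamma}\le(nh_k^p)^{-1}$; the latter holds because $h_k\le b$. By (14) and (16), the first term on the right of (15) has variance at most a constant times
$$\frac{(1+k)h_k^{2\gamma}}{nh_k'}\le\frac{1+k}{n^2h_k^ph_k'}=(1+k)2^{-k(p-3/2)}h^{4\gamma}.$$
Since $|K_uq|\lesssim b^\gamma\sqrt{\log n}$ on the support of $\sigma$, the second has variance at most a constant times
$$\frac{b^{2\gamma}\log n}{nh_k}=2^{-k}h^{4\gamma}(h/b)^p\log n\lesssim2^{-k}h^{4\gamma}.$$

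For the third, let $A_k$ be the kernel defining $\hat\Delta_k$, and set
$$\Gamma(y,y'):=\int|A_k(x,y)K_u(x,y')|\,d\sigma(x).$$
Then $\|\Gamma\|_\infty\lesssim h_k^{-p}u^{-1}$ and $\iint\Gamma\lesssim1$. The third term is an average of $m^2$ uncorrelated, doubly centered summands. Double centering is an orthogonal projection in $L_2$, so its variance is at most a constant times
$$n^{-2}\iint\Gamma^2\lesssim\frac1{n^2h_k^ph_k'}=2^{-k(p-3/2)}h^{4\gamma}.$$

Because $p\ge2$, the $k$th summand of $Q_n(\sigma)$ has standard deviation $O\{(1+k)^{1/2}2^{-k/4}h^{2\gamma}\}$. These bounds sum to $O(h^{2\gamma})$, which together with the bias bound proves the lemma. ∎
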